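# Parallel Bin Packing with Asymptotic Ratio One, and Conditional Limits on Its Accuracy

Claude

*Autonomous unpublished manuscript*

Anderson, Mayr, and Warmuth showed that a sorted list of $n$ items can be packed with asymptotic ratio $11/9$ in $O(\log n)$ time on $n/\log n$ processors, and that the first-fit-decreasing heuristic is P-complete. We obtain asymptotic ratio 1 within the same time and processor bounds. On an EREW PRAM with standard word operations, the list need not be sorted. In polylogarithmic time and linear work we obtain $(1+(\log n)^{-a})\,\mathrm{OPT}+O(\log^2(\mathrm{OPT}+1))$ bins for any fixed $a$.

We also show, under assumptions stronger than $\mathrm P\ne\mathrm{NC}$, that no NC algorithm does much better. The constant $a$ cannot be replaced by $\log\log n$ unless $\mathrm P\subseteq\mathrm{DSPACE}(n^\eta)$ for every $\eta>0$. The bound $\mathrm{OPT}+O(\mathrm{OPT}^{1-\delta})$ cannot be achieved for any $\delta>0$ unless $\mathrm{EXP}=\mathrm{PSPACE}$. Both lower bounds hold for unary sizes and at most three items per bin.

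## 1. INTRODUCTION

This paper asks how close to optimal a fast parallel algorithm for bin packing can come. An instance is a list $I$ of $n$ items with positive integer sizes, none exceeding the bin capacity $C$. We write $\mathrm{OPT}(I)$, or just $\mathrm{OPT}$, for the least number of bins that hold the items.

Sequential algorithms come very close. Fernandez de la Vega and Lueker (1981) achieve asymptotic ratio $1+\varepsilon$ for every fixed $\varepsilon>0$. Karmarkar and Karp (1982) use $\mathrm{OPT}+O(\log^2\mathrm{OPT})$ bins, and the randomized algorithm of Hoberg and Rothvoss (2017) uses $\mathrm{OPT}+O(\log\mathrm{OPT})$. Recent NP-hardness results concern still smaller additive errors (OpenAI, 2026; Doron-Arad, 2026).

The closest earlier work on the parallel problem is that of Anderson, Mayr, and Warmuth (1989). They prove that computing the first-fit-decreasing (FFD) packing is P-complete, even for unary sizes. They also construct a different packing, with at most $\frac{11}9\mathrm{OPT}+4$ bins, from a sorted list in $O(\log n)$ time on $n/\log n$ processors. Finally, they discuss a parallel version of the scheme of Fernandez de la Vega and Lueker.

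Two questions remain. The first is how quickly the relative error can tend to zero when the algorithm must be fast and do only linear work. The second is whether some level of accuracy is out of reach for all fast parallel algorithms. The hardness of FFD does not answer this, since it concerns one particular packing. Nor do the classical results on the related problem of positive linear programming, which can be approximated in NC (Luby and Nisan, 1993) and is P-complete to solve exactly (Trevisan and Xhafa, 1998). Exact hardness may rest on exponentially small differences, and these cannot be detected by counting bins.

Our algorithms are deterministic and run on an EREW PRAM. A word has $w\ge\log n$ bits and can hold $C$. Arithmetic, shifts, and Boolean operations on words take unit time. *Work* is the total number of operations. Logarithms are binary, and polyL denotes deterministic polylogarithmic space.

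Our first main result is an algorithm with relative error $O(1/k)$ and additive error $O(\log^2(\mathrm{OPT}+1))$ that runs in time $O(\log n+k^c)$, where $c$ is an absolute constant. Its work is linear whenever $k$ is polylogarithmic in $n$. In particular, it uses $\mathrm{OPT}+o(\mathrm{OPT})$ bins in $O(\log n)$ time on $n/\log n$ processors.

Our second main result is a nearly matching conditional lower bound for all NC algorithms. Relative error $(\log n)^{-\log\log n}$ would put P into space $n^\eta$ for every $\eta>0$. Additive error $O(\mathrm{OPT}^{1-\delta})$, and in particular the guarantee of Karmarkar and Karp, would put P into polyL and give $\mathrm{EXP}=\mathrm{PSPACE}$. Our reduction has quasipolynomial size, so we do not obtain these bounds from $\mathrm P\ne\mathrm{NC}$ alone.

## 2. HARDNESS PROOF FOR NEAR-OPTIMAL PACKING

In this section we show that even estimating the number of bins is hard. A *3-partition list* consists of $n$ items, with $n$ divisible by 3, whose sizes lie strictly between $C/4$ and $C/2$ and sum to $nC/3$. We also require $C\le n$, so the sizes may be written in unary.

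**THEOREM 1.** *Fix $0<\gamma<1$. The problem of distinguishing 3-partition lists with*

$$\mathrm{OPT}=n/3\qquad\text{from those with}\qquad \mathrm{OPT}>\bigl(1+2^{-(\log n)^\gamma}\bigr)\,n/3$$

*is P-complete under reductions computable in polylogarithmic space.*

We reduce from the following form of the circuit value problem. There are gates $0,\dots,m$ with values $x_0=0$ and $x_t=1-x_{t'}x_{t''}$ for $t\ge1$, where $t',t''<t$ are the inputs of gate $t$. Since NAND is a complete basis, deciding whether $x_m=1$ is P-complete under log space reductions (Ladner, 1975). We may assume that $m$ is large.

The reduction passes through a linear system. For a matrix $A$, define

$$\rho(A)=\min\Bigl\{\|Az\|_\infty : z\ge0,\ \sum_j z_j=1\Bigr\}.$$

We need a system that is far from solvable when $x_m=0$. The usual linear program for a circuit is unsuitable, because an error can double at every gate. We therefore encode the gate values by polynomials, so that errors grow only by a constant factor over the whole circuit.

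This technique comes from interactive proofs (Lund *et al.*, 1992). The next lemma is a linear-system counterpart of the public-coin protocols for P with $o(\log^2 n)$ verifier space due to Fortnow and Lund (1993). Related encodings appear in Feige and Kilian (1997) and in Goldwasser, Kalai, and Rothblum (2015).

**LEMMA 2.1.** *From a circuit one can compute integers $U\le\Gamma=2^{O(\log^2m/\log\log m)}$ and a matrix $A$ with entries in $\{-1,0,1\}$ and at most $\Gamma$ rows and columns, using space $O(\log\Gamma)$, such that:*

*(a) If $x_m=1$, then $Az=0$ for some 0–1 vector $z$ with exactly $U\ge 1$ ones.*

*(b) If $x_m=0$, then $\rho(A)\ge1/\Gamma$.*

*Proof.* Let $h=\lceil\sqrt{\log m}\,\rceil$, let $\kappa$ be the least integer with $h^\kappa>m$, and let $T=m(\kappa+1)$. Let $p$ be the least prime above $h(T+1)$, and let $F$ be the field with $p$ elements. Then $\kappa=O(\log m/\log\log m)$ and $p\le m^2$.

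Put $H=\{0,\dots,h-1\}\subset F$, and let $\langle t\rangle\in H^\kappa$ be the base $h$ representation of $t$. Let $\Lambda_t$ be the polynomial of degree less than $h$ in each of $\kappa$ variables that is 1 at $\langle t\rangle$ and 0 on the rest of $H^\kappa$. Define $f_t=\sum_{j\le t}x_j\Lambda_j$. Then $f_0=0$, $f_t(\langle j\rangle)=x_j$ for $j\le t$, and

$$f_t(y)=f_{t-1}(y)+\bigl(1-f_{t-1}(\langle t'\rangle)\,f_{t-1}(\langle t''\rangle)\bigr)\Lambda_t(y).\tag{1}$$

For a triple $P=(P_1,P_2,P_3)$ of points of $F^\kappa$, let $P[i\leftarrow s]$ be the triple obtained by setting the $i$th coordinate of all three points to $s$.

We introduce three kinds of *questions*. Each has a set of possible answers, exactly one of which is *correct*. Below, $0\le t\le m$, $1\le i\le\kappa$, and $P$ is any triple.

- The *root* has only one answer.
- The *point question* $(t,P)$ has answer set $F^3$. Its correct answer is $(f_t(P_1),f_t(P_2),f_t(P_3))$.
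- The *line question* $(t,P,i)$ has as answers all triples $(g_1,g_2,g_3)$ of univariate polynomials of degree less than $h$. In the correct answer, $g_\nu(s)$ is the value of $f_t$ at the $\nu$th point of $P[i\leftarrow s]$.

A *test* consists of a question $Q$, a different point question $Q'$, and a map $\pi$ from the answers of $Q$ to those of $Q'$. We use all tests of the following five forms.

1. From $(t,P,i)$ to $(t,P)$: evaluate each $g_\nu$ at the $i$th coordinate of $P_\nu$.
2. From $(t,P,i)$ to $(t,P[i\leftarrow s])$, for $s\in F$: evaluate each $g_\nu$ at $s$.
3. From $(t-1,(y,\langle t'\rangle,\langle t''\rangle))$ to $(t,(y,y,y))$, for $t\ge1$ and $y\in F^\kappa$: map $(\alpha_1,\alpha_2,\alpha_3)$ to $(v,v,v)$, where $v=\alpha_1+(1-\alpha_2\alpha_3)\Lambda_t(y)$.
4. From the root to $(0,P)$: map the only answer to $(0,0,0)$.
5. From the root to $Q^*=(m,(\langle m\rangle,\langle m\rangle,\langle m\rangle))$: map the only answer to $(1,1,1)$.

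Tests of forms 1–4 map correct answers to correct answers; for form 3 this is (1). The test of form 5 does so exactly when $x_m=1$.

The matrix has one column for each pair of a question and one of its answers. For a set $B$ of answers to $Q$, write $z_Q(B)$ for the sum of the corresponding variables. The rows of $A$ are the linear forms

$$z_Q(\pi^{-1}(\beta))-z_{Q'}(\{\beta\})\tag{2}$$

for every test and every $\beta\in F^3$, together with

$$z_Q(\text{all answers})-z_{\rm root}\tag{3}$$

for every question $Q$ other than the root.

Let $U=1+(m+1)(\kappa+1)p^{3\kappa}$ be the number of questions. Each has at most $p^{3h}$ answers, so $A$ has $p^{O(h+\kappa)}$ rows and columns. Its entries are defined without reference to the gate values. They can be computed in space $O((h+\kappa)\log p)$, using the Lagrange product formula for $\Lambda_t(y)$. If $x_m=1$, the indicator vector of the correct answers proves (a).

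Suppose that $x_m=0$. Let $z$ attain $\rho=\rho(A)$, and put $\theta=p^3\rho$. Let $e(Q)$ be the total weight that $z$ gives to incorrect answers to $Q$. Summing rows (2) gives, for every test and every $B\subseteq F^3$,

$$|z_Q(\pi^{-1}(B))-z_{Q'}(B)|\le\theta.\tag{4}$$

For a test of forms 1–4, only incorrect answers are mapped to incorrect answers. Hence

$$e(Q')\le e(Q)+\theta.\tag{5}$$

An incorrect answer to $(t,P,i)$ agrees with the correct one at fewer than $h$ values of $s$. Summing (4) over the $p$ tests of form 2, with $B$ the set of incorrect answers in each case, we get

$$\sum_{s\in F}\bigl(e(t,P[i\leftarrow s])+\theta\bigr)\ge(p-h)\,e(t,P,i).$$

Put $\lambda=p/(p-h)\le1+1/T$. Take the largest term of this sum, and apply (5) to the test of form 1. It follows that for all $t,P,i$ there is an $s$ with

$$e(t,P)\le\lambda\bigl(e(t,P[i\leftarrow s])+2\theta\bigr).\tag{6}$$

We now follow a chain of point questions, starting at $Q^*$. From a question $(t,(y,y,y))$ with $t\ge1$, inequality (5) for form 3 takes us to a question $(t-1,P)$. We then apply (6) for $i=1,\dots,\kappa$ in turn, after which the three points coincide again.

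After $T$ steps we reach a question $(0,P)$, and $e(0,P)\le\theta$ by form 4. Each step satisfies $e(\text{old})\le\lambda(e(\text{new})+2\theta)$. Therefore

$$e(Q^*)\le\lambda^T(2T+1)\theta\le(6T+3)\theta.$$

Since $(1,1,1)$ is an incorrect answer to $Q^*$, form 5 gives $z_{\rm root}\le e(Q^*)+\rho$. By (3),

$$1=\sum_j z_j\le U(z_{\rm root}+\rho)\le11\,UTp^3\rho.$$

All the claims thus hold with $\Gamma=p^{a(h+\kappa)}$, for a sufficiently large absolute integer $a$. ∎

The second stage turns an arbitrary integer matrix into a list of items. It borrows two devices from the NP-completeness proofs in Garey and Johnson (1979): rings of triples that have two consistent states, and items that come in two versions. Here each ring is present in many copies, and the number of copies in one state represents a variable.

Let $A=(a_{ij})$ be an integer matrix with $r$ rows and $q\ge2$ columns, and let $K=\max(1,\max|a_{ij}|)$. We call $S=rqK$ the *size* of $A$.

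**LEMMA 2.2.** *For every integer $N\ge1$ one can compute, in space $O(\log(NS))$, a capacity $C\le2^{15}S^2$ and a list $I(A,N)$ of $3M$ items, where $N\le3M\le15NS$. The sizes lie strictly between $C/4$ and $C/2$ and sum to $MC$. Moreover:*

*(a) If $Az=0$ for a nonnegative integer vector $z$ with sum $N$, then $\mathrm{OPT}=M$.*

*(b) If $\rho(A)=0$, then $\mathrm{OPT}\le(1+2/N)M$.*

*(c) In all cases, $\mathrm{OPT}\ge(1+2^{-21}S^{-4}\rho(A))M$.*

*Proof.* Put

$$\ell=4rK,\quad D=2\ell+1,\quad W=(q+1)D^2,\quad C=180W,\quad M=Nq(\ell+1).$$

Column $j$ gets a ring of *positions* $(j,0),\dots,(j,\ell)$, with the second index read modulo $\ell+1$. Each position has a color $\chi(j,t)\in\{0,\dots,2r\}$. Position $(j,0)$ has color 0. The other positions are colored in non-decreasing order so that, for $1\le i\le r$, exactly $2K+a_{ij}$ have color $i$ and exactly $2K-a_{ij}$ have color $r+i$. Let $n_\chi$ be the total number of positions of color $\chi$. Then $n_0=q$, and $n_\chi\ge qK\ge2K$ for $\chi\ge1$.

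The items are listed in Table I. The size of an item is its base plus its label.

**TABLE I.** The Items of $I(A,N)$

| Item | Base | Label | Copies |
|---|---|---|---|
| Link $(j,t)$, $0\le t\le\ell$ | $63W$ | $jD^2+t$ | $N$ |
| Slot $(j,t)$, $0\le t\le\ell$ | $66W$ | $-jD^2-\chi(j,t)D-t$ | $N$ |
| Marked token of color $\chi\ge1$ | $51W$ | $\chi D+1$ | $2KN$ |
| Plain token of color $\chi\ge1$ | $51W$ | $\chi D$ | $(n_\chi-2K)N$ |
| Marked token of color 0 | $51W$ | $-\ell$ | $N$ |
| Plain token of color 0 | $51W$ | $0$ | $(q-1)N$ |

There are $M$ links, $M$ slots, and $M$ tokens. The labels sum to $2r\cdot2KN-\ell N=0$, so the sizes sum to $MC$. Every label has absolute value less than $W$, so the sizes lie strictly between $C/4$ and $C/2$. The bounds on $C$ and $M$ follow from $D\le9rK$ and $\ell+1\le5rK$. The list can be written out with a constant number of counters.

We first determine the *full* bins, those with load exactly $C$. A full bin has three items. Their bases sum to a multiple of $3W$, and their labels sum to less than $3W$ in absolute value. So the bases sum to $180W$ and the labels sum to 0. The first condition forces one link, one slot, and one token.

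Suppose these are link $(j_1,t_1)$, slot $(j,t)$, and a token of color $\chi_1$ with label $\chi_1D+o$, where $o\in\{0,1,-\ell\}$. The second condition reads

$$(j_1-j)D^2+(\chi_1-\chi(j,t))D+(t_1-t+o)=0.$$

The last two coefficients are less than $D$ in absolute value, so all three vanish. Thus there are exactly two kinds of full bins containing slot $(j,t)$:

- a *plain bin*, with link $(j,t)$ and a plain token of color $\chi(j,t)$;
- a *marked bin*, with link $(j,t-1)$ and a marked token of color $\chi(j,t)$.

For (a), take $z_j$ marked bins and $N-z_j$ plain bins at every position of ring $j$. This uses all links and slots. It uses $\sum_jz_j=N$ marked tokens of color 0, and $\sum_j(2K\pm a_{ij})z_j=2KN$ of each other color. Since it uses $Nn_\chi$ tokens of color $\chi$ in all, the plain tokens are used exactly as well.

For (b), take a real $z\ge0$ with $Az=0$ and sum $N$. Use $\lfloor z_j\rfloor$ marked and $\lfloor N-z_j\rfloor$ plain bins at each position of ring $j$. By the same count, no supply is exceeded. This gives $M'\ge M-M/N$ full bins. Packing the other items singly brings the total to $M'+3(M-M')\le(1+2/N)M$.

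For (c), consider a packing into $M+x$ bins. Its total free space is $xC$. The sizes are integers, so at most $xC$ bins are not full. Call the items in these bins *stray*. Their number $E$ is at most $3xC$.

Let $y_{j,t}$ and $\bar y_{j,t}$ count the marked and the plain bins at position $(j,t)$. Then

$$y_{j,t}+\bar y_{j,t}=N-\#\{\text{stray slots }(j,t)\},$$
$$y_{j,t+1}+\bar y_{j,t}=N-\#\{\text{stray links }(j,t)\}.$$

Put $z_j=y_{j,0}$, and let $E_j$ be the number of stray links and slots of ring $j$. Subtracting these equations and summing along the ring gives $|y_{j,t}-z_j|\le E_j$ for every $t$.

Counting the marked tokens of color 0 gives $\sum_jz_j\ge N-E$. For any other color, the sum of $y_{j,t}$ over the positions of that color is $2KN$ minus the number of its stray marked tokens. A color occurs at most $3K$ times in a ring. Hence, for each $i$ and both signs,

$$\Bigl|\sum_j(2K\pm a_{ij})z_j-2KN\Bigr|\le3KE.$$

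Taking the difference for the two signs yields $\|Az\|_\infty\le3KE$. Therefore $\rho(A)(N-E)\le3KE$. Since $\rho(A)\le K$, we obtain $\rho(A)N\le4KE\le12KCx$, and so

$$\frac xM\ge\frac{\rho(A)}{12KCq(\ell+1)}\ge\frac{\rho(A)}{2^{21}S^4}.\qquad∎$$

*Proof of Theorem 1.* The problem is solvable in polynomial time: the algorithm of Karmarkar and Karp separates the two cases for all sufficiently large $n$, and only finitely many lists remain.

For hardness, take $A,U,\Gamma$ from Lemma 2.1 and put $G=2^{22}\Gamma^9$. Note that $S\le\Gamma^2$. By the two lemmas, for every integer $R\ge G$ the list $I(A,RU)$ is a 3-partition list with $R\le n\le RG$. It is computable in space $O(\log R)$, and

$$x_m=1\ \Rightarrow\ \mathrm{OPT}=n/3,\qquad x_m=0\ \Rightarrow\ \mathrm{OPT}>(1+1/G)\,n/3.\tag{7}$$

Choose $R$ so that $\log R=\lceil\log G\rceil^{\lceil1/\gamma\rceil}$. This is polylogarithmic in $m$, and it ensures $2^{-(\log n)^\gamma}\le1/G$. ∎

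We now draw the consequences for parallel algorithms. Say that an algorithm *has error* $\varepsilon(n)$ if, on all sufficiently long 3-partition lists, it returns a number between $\mathrm{OPT}$ and $(1+\varepsilon(n))\mathrm{OPT}$. On these lists $\mathrm{OPT}\ge n/3$, so an additive term $O(\mathrm{OPT}^{1-\delta})$ contributes only $O(n^{-\delta})$ to the error.

By the *hull problem* we mean the task of distinguishing $\rho(A)=0$ from $\rho(A)\ge1/S$ for an integer matrix $A$ of size $S$. This is a form of linear programming with inverse polynomial accuracy.

**THEOREM 2.** *Suppose that an NC algorithm has error $\varepsilon(n)$.*

*(a) If $\varepsilon(n)=O(2^{-(\log n)^\gamma})$ for some $\gamma>0$, then $\mathrm P\subseteq\mathrm{polyL}$ and $\mathrm{EXP}=\mathrm{PSPACE}$. This applies to every NC algorithm that uses $\mathrm{OPT}+O(\mathrm{OPT}^{1-\delta})$ bins for some $\delta>0$.*

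*(b) If $\varepsilon(n)=O((\log n)^{-\log\log n})$, then $\mathrm P\subseteq\mathrm{DSPACE}(n^\eta)$ for every $\eta>0$.*

*(c) If $\varepsilon(n)\le(\log n)^{-\omega(1)}$, then the hull problem can be solved in space $O(S^\eta)$ for every $\eta>0$.*

*Proof.* The algorithm can be simulated in space $O(\log^bn)$ for some constant $b\ge1$ (Borodin, 1977). We run the simulation on the output of our reductions, recomputing input symbols when they are needed.

In case (a), the algorithm solves the problem of Theorem 1 with exponent $\min(\gamma,1)/2$. Since $\log n$ is polylogarithmic in $m$, we get $\mathrm P\subseteq\mathrm{polyL}$. Padding inputs to exponential length then gives $\mathrm{EXP}\subseteq\mathrm{PSPACE}$.

In case (b), fix a rational $\zeta>0$ and use (7) with $\log R=\lceil m^\zeta\rceil$. Then

$$(\log\log n)^2\ge\zeta^2\log^2m,\qquad\text{whereas}\qquad\log G=o(\log^2m).$$

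For large $m$ we thus have $R\ge G$ and $\varepsilon(n)\le1/G$. The circuit is therefore evaluated in space $O(m^{b\zeta})$. Every language in P reduces in log space to the circuit value problem, and $\zeta$ is arbitrary, so (b) follows.

In case (c), use $I(A,N)$ with $\log N=\lceil S^\zeta\rceil$. For large $S$ this is a 3-partition list, and $\varepsilon(n)\le(\log n)^{-6/\zeta}\le S^{-6}$. If $\rho(A)=0$, the algorithm returns at most $(1+S^{-6})(1+2/N)M$. If $\rho(A)\ge1/S$, it returns at least $(1+2^{-21}S^{-5})M$, which is larger for large $S$. The space used is $O(S^{b\zeta})$. ∎

## 3. A PARALLEL ALGORITHM WITH ASYMPTOTIC RATIO ONE

Theorem 2 does not rule out relative error $(\log n)^{-a}$ for constant $a$. We now attain every such error with linear work. From here on we measure sizes in units of the bin capacity, and we assume $n\ge4$.

**THEOREM 3.** *There is an absolute constant $c$ with the following property. Given $n$ items in any order and an integer $k$ with $2\le k\le n$, an EREW PRAM can compute a packing into at most*

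$$\bigl(1+O(1/k)\bigr)\mathrm{OPT}+O\bigl(\log^2(\mathrm{OPT}+1)\bigr)$$

*bins, in time $O(\log n+k^c)$ and with work $O(n+n\log k/\log\log n+k^c)$. On a sorted list the work is $O(n+k^c)$.*

**COROLLARY.** *(a) In $O(\log n)$ time on $\lceil n/\log n\rceil$ processors, one can pack any list into*

$$\mathrm{OPT}+O\Bigl(\mathrm{OPT}\big/\log^{1/c}(\mathrm{OPT}+1)\Bigr)$$

*bins.*

*(b) For each fixed $a>0$, in polylogarithmic time and with $O(n)$ work, one can pack any list into $(1+(\log n)^{-a})\mathrm{OPT}+O(\log^2(\mathrm{OPT}+1))$ bins.*

*Proof.* For (a), take $k=\max(2,\lfloor(\log n)^{1/c}\rfloor)$ and use $\mathrm{OPT}\le n$. The time is $O(\log n)$ and the work is $O(n)$. Each parallel step below is either a standard array routine or acts on array blocks of a common length, so the work can be divided evenly among the processors. For (b), take $k=\min(n,\lceil(\log n)^{a+1}\rceil)$. Small values of $n$ are absorbed by the additive term. ∎

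We use the following published results.

1. Prefix sums, including segmented sums, compaction, and broadcasting, take $O(\log n)$ time and $O(n)$ work on an EREW PRAM (Ladner and Fischer, 1980). So does merging two sorted lists (Hagerup and Rüb, 1989).
2. An EREW PRAM can sort $m$ keys in $O(\log m)$ time on $m$ processors (Cole, 1988).
3. One processor can maintain a set of $B$ words under insertion and selection by rank, deterministically and in linear space, in $O(1+\log B/\log w)$ time per operation (Pătrașcu and Thorup, 2014). Breaking ties by index, it can therefore sort $B$ keys in time $O(B(1+\log B/\log w))$.
4. The deterministic algorithm of Karmarkar and Karp (1982), which we call KK, packs any list $J$ into $\mathrm{OPT}(J)+O(\log^2(\mathrm{OPT}(J)+1))$ bins. Its time is polynomial in the number of items, with arithmetic on item sizes counted at unit cost.

Call an item *big* if its size exceeds $1/k$, and *small* otherwise. Like Fernandez de la Vega and Lueker and Anderson *et al.*, we pack the big items first and then fill in the small ones. The first stage is provided by the following lemma, which is proved in Section 4.

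**LEMMA 3.1.** *The conclusions of Theorem 3 hold for every list of at most $n$ big items. The packing is returned as an array of items ordered by bin.*

For the second stage, suppose that the big items occupy $L$ bins, and append $n$ empty bins. Give a bin with load $u$ the *quota* $\max(0,1-1/k-u)$. Starting at 0, lay out consecutive intervals, closed on the left and open on the right, whose lengths are the quotas. Starting at 0 again, lay out the small items end to end. Put each small item into the bin whose interval contains the left end of the item.

**LEMMA 3.2.** *The second stage produces a valid packing into at most $\max\{L,(1+2/k)\mathrm{OPT}+1\}$ bins. It takes $O(\log n)$ time and $O(n)$ work.*

*Proof.* Every appended bin has quota at least $1/k$, so the intervals cover all left ends. A bin with quota 0 receives nothing. Any other bin receives at most its quota plus $1/k$, which is its free space. The packing is therefore valid.

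Let $L'$ be the last bin that receives a small item, if there is one. The total size of the small items is at least the sum of the first $L'-1$ quotas. For every bin, the load of big items plus the quota is at least $1-1/k$. Hence $(L'-1)(1-1/k)\le\mathrm{OPT}$, and $L'\le(1+2/k)\mathrm{OPT}+1$.

The loads and both lists of left ends are found by prefix sums. We merge the two lists, placing bins before items in case of ties. One more prefix computation finds the last bin preceding each item. ∎

The optimum for the big items is at most $\mathrm{OPT}$. Theorem 3 thus follows from Lemmas 3.1 and 3.2.

## 4. PARALLEL PACKING OF BIG ITEMS

In this section we prove Lemma 3.1. Let $I$ be a list of at most $n$ big items. It has at most $k\cdot\mathrm{OPT}(I)$ items. We reduce it to a list of $O(k^6)$ items, which one processor can pack.

The reduction is based on the linear grouping of Fernandez de la Vega and Lueker. To avoid sorting the whole list, we first group within short blocks and then group the results. Repeated sampling from sorted blocks goes back to Munro and Paterson (1980). Cormode and Veselý (2019) use approximate quantiles for linear grouping in the streaming model.

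We maintain a sequence of $m$ *bundles*, all containing the same number $\mu$ of items. Each bundle has a *nominal size* in $(1/k,1]$ that is at least the size of each of its items. The *rounded list* $J$ has, for each bundle, $\mu$ items of its nominal size. Any packing of $J$ gives a packing of the bundled items. Initially every item is a bundle by itself, and $J=I$.

The procedure *group*$(g,B)$ is called only when $B\ge k^2g$ and $m\ge k^2g$. It cuts the sequence into blocks of $B$ bundles, the last possibly shorter, and treats every block as follows.

1. Sort the block by non-increasing nominal size. Let $b$ be its length.
2. If $b<g$, set the whole block aside. Otherwise set aside its first $g+(b\bmod g)$ bundles.
3. Cut the rest into consecutive groups of $g$ bundles. Merge each group into one bundle, whose nominal size is the largest in the group.

Every item that is set aside receives a bin of its own.

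**LEMMA 4.1.** *A call of group$(g,B)$ leaves at most $m/g$ bundles, sets aside at most $4\,\mathrm{OPT}(I)/k$ items, and does not increase $\mathrm{OPT}(J)$.*

*Proof.* The first claim is immediate. There are $\lceil m/B\rceil\le2m/(k^2g)$ blocks, and each loses fewer than $2g$ bundles. The number of items set aside is thus at most $4m\mu/k^2\le4\,\mathrm{OPT}(I)/k$.

Associate with each group the $g$ bundles immediately before it in its sorted block. These exist by step 2, and different groups are associated with disjoint sets of bundles. Their nominal sizes are at least that of the merged group. In any packing of the old rounded list, the $g\mu$ new items can therefore take the places of the $g\mu$ associated items. ∎

The complete algorithm is as follows.

```
algorithm big_pack(I, k);
    make each item a bundle;
    g := ⌈√(log n)⌉;
    repeat twice: if m ≥ k²g then group(g, k²g) fi;
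    if m ≥ k² then group(⌊m/k²⌋, m) fi;
    if μ ≤ k⁴ then
        pack J by KK
    else
        J₀ := k³ items of the nominal size of each bundle;
        pack J₀ by KK;
        take ⌈μ/k³⌉ copies of this packing
    fi;
    replace rounded items by actual items, and delete empty bins
end.
```

*Proof of Lemma 3.1.* We first bound the number of bins. By Lemma 4.1, the calls of *group* set aside at most $12\,\mathrm{OPT}(I)/k$ items, and the final rounded list satisfies $\mathrm{OPT}(J)\le\mathrm{OPT}(I)$. Let $d$ be the final number of bundles. Since $\lfloor m/k^2\rfloor\ge m/(2k^2)$ whenever $m\ge k^2$, we have $d\le2k^2$. We may assume $d\ge1$.

If $\mu\le k^4$, then $J$ has at most $2k^6$ items, and the guarantee of KK gives the required bound.

Otherwise put $\nu=k^3$ and $X=(\nu/\mu)\mathrm{OPT}(J)$. All nominal sizes exceed $1/k$, so $\mathrm{OPT}(J)\ge d\mu/k$. Hence

$$X\ge dk^2.\tag{8}$$

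Regard each bundle as an item type, and call a multiset of types that fits into one bin a *pattern*. Scaling an optimal packing of $J$ by $\nu/\mu$ gives nonnegative weights on patterns, with sum $X$, that cover each type exactly $\nu$ times. Minimizing the sum of the weights subject to these $d$ equations is a linear program. It has an optimal solution with at most $d$ nonzero weights. Rounding these up and deleting surplus items shows that $\mathrm{OPT}(J_0)\le X+d$.

By (8), $d\le X/k^2$ and $\sqrt X\le X/k$. So KK packs $J_0$ into at most

$$X+d+O(\log^2(2X+1))\le X+d+O(\sqrt X)\le(1+O(1/k))X$$

bins. Since $\mu/\nu>k$, the number of copies is at most $(1+1/k)\mu/\nu$. Together the copies use at most $(1+O(1/k))\mathrm{OPT}(J)$ bins, as required.

We turn to the resources. The items of a bundle are stored consecutively. Apart from sorting, a call of *group* needs only index calculations and broadcasting, which take $O(\log n)$ time and $O(n)$ work.

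In the calls *group*$(g,k^2g)$, each block is sorted by one processor, using result 3 of Section 3. The block length is $B=k^2\lceil\sqrt{\log n}\,\rceil$, so the time is

$$O(B\log B)=O(B^{3/2})=O\bigl(k^3(\log n)^{3/4}\bigr)=O(\log n+k^{12}).$$

The total work is $O(n(1+\log B/\log w))=O(n+n\log k/\log\log n)$.

If both of these calls are made, at most $n/g^2\le n/\log n$ bundles remain. If one is skipped, fewer than $B$ remain. In either case Cole's algorithm performs the sort for the final call in $O(\log n)$ time and $O(n+k^{12})$ work. If the input is sorted, the bundles stay sorted throughout, and all sorting steps can be omitted.

KK is run once, on at most $2k^6$ items, and takes $k^{O(1)}$ steps. If $\mu\le k^4$, the same processor substitutes the actual items.

If $\mu>k^4$, number the items of each type in $J_0$ from $0$ to $\nu-1$, and write the packing as a table ordered by bin. All copies of the table together have $\lceil\mu/\nu\rceil d\nu\le2n$ entries, so repeated doubling produces them in $O(\log n)$ time and $O(n)$ work. Number the copies, and the items within each bundle, from 0. In copy $\tau$, replace item $s$ of type $i$ by item $\tau\nu+s$ of bundle $i$ if $\tau\nu+s<\mu$, and delete it otherwise. Every bundled item is read exactly once. Finally, we append the items that were set aside, compact the array, and renumber the bins.

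The stated bounds follow for a sufficiently large constant $c\ge12$. ∎

## 5. CONCLUSION

Apart from the additive term $O(\log^2(\mathrm{OPT}+1))$, an NC algorithm with linear work achieves relative error $(\log n)^{-a}$ for any constant $a$. No NC algorithm achieves $(\log n)^{-\log\log n}$ unless all of P can be decided in space $n^\eta$ for every $\eta>0$. By Theorem 2(c), any error $(\log n)^{-\omega(1)}$ would already give such a space bound for the hull problem.

We have not shown that additive error $\mathrm{OPT}^{1-\delta}$ is P-hard under log space reductions. Lemma 2.2 has only polynomial overhead, so it would suffice to prove this kind of hardness for the hull problem. Goldwasser *et al.* (2015) give public-coin protocols for P with log space verifiers. However, our matrix has a column for every possible message, and their messages are long when the circuit is deep. We leave open whether Lemma 2.1 holds with $\Gamma$ polynomial in $m$.
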